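\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,mathtools}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\1}{{\bf 1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\title{\LARGE \bf Mixed Regular and Impulsive Control of Almost Every\\ Linear Plant under Arbitrary Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear time-invariant plants with $n$ states and $m$ inputs that receive, at each sampling instant, an impulse and a new zero-order-hold value. We prove that, for Lebesgue-almost every plant, every sampling sequence gives controllability in $\lceil n/(2m-1)\rceil$ steps, however long or irregular its intervals are. An open set of plants needs that many steps. Worst-case timing thus costs exactly one of the $2m$ scalar inputs available per step. By contrast, with one input and the hold alone, no number of steps is sufficient once the plant has a non-real eigenvalue. We then consider the LQR problem with positive definite weights, when the intervals vary in a compact range and are announced $\ell$ at a time. The least $\ell$ that gives a bounded worst-case cost, for almost every plant and every range, is $n-1$ when $m=1$ and $n\geq2$. For several inputs it is determined to within one.
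\end{abstract}

\section{Introduction}

It has been known since the work of Kalman, Ho and Narendra \cite{KHN} that sampling can destroy controllability. Under periodic sampling the damage is limited, because the designer can avoid the pathological periods. The situation changes when the instants are imposed by a network, a scheduler or a patient, and a guarantee is needed for \emph{every} sampling sequence. A zero-order hold offers no such guarantee for a single-input plant with an oscillatory mode. Daafouz, Loh\'eac and Postoyan \cite{DLP} proposed to add an impulse to the held input, which they call mixed regular and impulsive (MRI) control. They test controllability at a given period and solve the periodic LQR problem with preview of a disturbance. They also exhibit one second-order plant for which the impulse removes all pathological periods, and another for which it does not. This raises the question of how much protection against bad timing the impulse provides in general.

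Many results on nonuniform sampling let the designer choose the instants \cite{Kreisselmeier,HM} or draw them at random \cite{PS}. The closest results for arbitrary instants are stated for the dual observation problem. In \cite{Wang}, observability is guaranteed when the sampling density exceeds a critical frequency, so that the number of samples required grows linearly with the length of the window. In \cite{Absil}, any $n$ samples of an observable scalar output are shown to determine the state exactly when the spectrum is real. For MRI control the question becomes one about double zeros of exponential sums, and is related to Shapiro's conjecture on common zeros. That conjecture follows from Schanuel's conjecture \cite{DMT}, while the unconditional estimates of \cite{Structure} grow polylogarithmically with the window.

In this paper we obtain a sharp bound that does not depend on the window and allows oscillatory modes, at the price of excluding a null set of plants. Outside this set, MRI control steers any state to any other in $\lceil n/(2m-1)\rceil$ steps along every sampling sequence. The order of the quantifiers is the point: a single null set serves for all sequences, including those chosen with full knowledge of the plant. For single-input plants, the impulse brings the worst-case number of steps from infinity down to $n$.

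We then turn to LQR with intervals in a compact range. For almost every plant, no range is too large, provided that enough sampling instants are announced in advance. When they are announced in frames, we find the required frame length exactly for one input, and to within one for several. For a sliding preview we give upper and lower bounds.

The main step is to differentiate a hypothetical family of pathological sequences with respect to the plant. This produces a subspace of interpolation data, which we show to be the whole space. Differentiation with respect to generic exponents is familiar in functional transcendence \cite{Ax,BKW}, and one step uses a parameter count in the spirit of \cite{Sontag}. No transcendence theorem is needed.

Section~\ref{s:problem} states the problem and Section~\ref{s:ctrb} treats controllability. Section~\ref{s:lqr} is devoted to LQR, Section~\ref{s:ex} gives examples and Section~\ref{s:concl} concludes. The lower bounds are proved in the appendix.\\

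\noindent\textbf{Notation.} The identity matrix is $\1$, the Dirac mass is $\delta$ and the imaginary unit is $\mathrm i$. The range and the pseudo-inverse of $B$ are $\im B$ and $B^\dagger$. ``Almost every'' refers to the Lebesgue measure on the matrix entries. A vector function $F$ \emph{vanishes to order} $\mu$ at $\tau$ if $F(\tau)=\dots=F^{(\mu-1)}(\tau)=0$. For $\mu=2$ we speak of a \emph{double zero}.

\section{Problem statement}\label{s:problem}

Consider the plant
\begin{equation}\label{e:plant}
\dot x=Ax+B(u_c+u_i),\quad A\in\R^{n\times n},\ B\in\R^{n\times m},
\end{equation}
and sampling instants $t_0<t_1<\cdots$ with intervals $h_k:=t_{k+1}-t_k$. As in \cite{DLP}, the regular input is $u_c(t)=u_{c_k}$ on $[t_k,t_{k+1})$, and the impulsive input is $u_i(t)=\sum_k\delta(t-t_k)u_{i_k}$. The state $x_k$ just before the $k$th impulse obeys
\begin{equation}\label{e:model}
x_{k+1}=e^{Ah_k}(x_k+Bu_{i_k})+\int_0^{h_k}e^{As}ds\,Bu_{c_k}.
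\end{equation}
Stacking the inputs of the first $N$ steps into $\mathbf v\in\R^{2mN}$ gives
$$x_N=e^{A(t_N-t_0)}x_0+\mathcal C_N\mathbf v,$$
where the matrix $\mathcal C_N$ depends on $h_0,\dots,h_{N-1}$.

\begin{defi}
The plant is \emph{universally controllable in $N$ steps} if $\rank\mathcal C_N=n$ for all $h_0,\dots,h_{N-1}>0$.\hfill$\Box$
\end{defi}

Neither input component gives this property alone when $m=1$ and $A$ has eigenvalues $a\pm\mathrm i\omega$ with $\omega>0$. Indeed, $e^{A\pi/\omega}$ then has a two-dimensional eigenspace, so one scalar input per step cannot control the plant at the period $\pi/\omega$. Our first objective is to find how many steps are needed when both components are used. The second is to find how much the controller must know about future instants.

\section{Controllability analysis}\label{s:ctrb}

The size of $\mathcal C_N$ imposes $2mN\geq n$. The main result says that the worst choice of instants amounts to replacing $2m$ by $2m-1$.

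\begin{thm}\label{t:main}
Let $n,m\geq1$ and $\nu:=\lceil n/(2m-1)\rceil$.
\begin{enumerate}
\item[(i)] Almost every plant $(A,B)$ is universally controllable in $\nu$ steps.
\item[(ii)] There is a nonempty open set of plants that are not universally controllable in $\nu-1$ steps.\hfill$\Box$
\end{enumerate}
\end{thm}

We first express a loss of rank through the functions
\begin{equation}\label{e:F}
F(t)=F_0+B^\top e^{-A^\top t}\eta,\qquad F_0\in\R^m,\ \eta\in\R^n.
\end{equation}

\begin{lem}\label{l:dual}
Let $A$ be invertible. Then $\rank\mathcal C_N<n$ if and only if some $F$ in \eqref{e:F} with $\eta\neq0$ has double zeros at $t_0,\dots,t_{N-1}$ and a zero at $t_N$. Likewise, $\rank[\mathcal C_N\ \,B]<n$ if and only if some such $F$ has double zeros at $t_0,\dots,t_N$.\hfill$\Box$
\end{lem}

\begin{proof}
Along \eqref{e:plant}, the derivative of $\eta^\top e^{-At}Ax(t)$ is $-\dot F^\top(u_c+u_i)$. Hence
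\begin{multline}\label{e:dual}
\eta^\top e^{-At_0}Ax_0-\eta^\top e^{-At_N}Ax_N\\
=\sum_{k=0}^{N-1}\Big(\big(F(t_{k+1})-F(t_k)\big)^\top u_{c_k}+\dot F(t_k)^\top u_{i_k}\Big).
\end{multline}
Every nonzero row vector has the form $\eta^\top e^{-At_N}A$ with $\eta\neq0$. It annihilates $\mathcal C_N$ exactly when all input coefficients in \eqref{e:dual} vanish, and it annihilates $B$ exactly when $\dot F(t_N)=0$. It remains to choose $F_0$ so that $F(t_0)=0$.
\end{proof}

The next proposition bounds the number of zeros on the whole real line.

\begin{prop}\label{p:zeros}
The following holds for almost every $(A,B)$. Let $F$ be as in \eqref{e:F} with $\eta\neq0$. Suppose that $F$ vanishes to orders $\mu_1,\dots,\mu_s\geq1$ at $s\geq1$ distinct real points $\tau_1,\dots,\tau_s$, and set
$$\Delta:=\sum_{k=1}^s(m\mu_k-1).$$
\begin{enumerate}
\item[(a)] If $F_0=0$, then $\Delta\leq n-2$.
\item[(b)] If all $\mu_k$ equal $2$, except possibly one that equals $1$, then $\Delta\leq n+m-2$.\hfill$\Box$
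\end{enumerate}
\end{prop}

\begin{proof}
Discard the closed null set of plants that are uncontrollable or have a zero or repeated eigenvalue. Suppose that (a) or (b) fails on a set that is not null. There are countably many lists $(\mu_1,\dots,\mu_s)$, so we may fix one of them.

\emph{Step 1: differentiating with respect to the plant.} Consider the tuples $(A,B,\eta,F_0,\tau)$ that satisfy the vanishing conditions, with $\eta\neq0$, distinct $\tau_k$, and $F_0=0$ in case (a). They form a semianalytic set, hence a countable union of analytic manifolds \cite{BM}. By Sard's theorem, the projection to $(A,B)$ is a submersion at some point of one of these manifolds. A solution $(\eta,F_0,\tau)$ can therefore be chosen analytically on a nonempty open set $\Theta$ of plants.

Shrink $\Theta$ so that the eigenvalues $\lambda_j$ and eigenvectors $z_j$ of $-A^\top$ are analytic on it. Write $\eta=\sum_j\xi_jz_j$ and $b_j:=B^\top z_j$, which is nonzero by controllability. Shrink $\Theta$ again so that $F_0$, and each $\xi_j$, vanishes either everywhere or nowhere. Then
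$$F(t)=F_0+\sum_{j\in S}\xi_jb_je^{\lambda_jt},$$
where $\xi_j\neq0$ for $j\in S$, and $n':=|S|$ satisfies $1\leq n'\leq n$.

Fix a point of $\Theta$. For an entire function $G:\C\to\C^m$, let $[G]$ be the list of its Taylor polynomials of degree less than $\mu_k$ at $\tau_k$, the $k$th being taken modulo the scalar multiples of the corresponding Taylor polynomial of $\dot F$. These lists form a complex vector space $M$, and
\begin{equation}\label{e:dimM}
\dim M\geq\Delta.
\end{equation}
Since $(t-\tau_k)\dot F$ vanishes to order $\mu_k$ at $\tau_k$, multiplication by $t$, that is $[G]\mapsto[tG]$, is well defined on $M$.

Let $E\subset M$ be spanned by the $[b_je^{\lambda_jt}]$, $j\in S$, together with the classes of the constant vectors if $F_0\neq0$. The identities $[F]=0$ and $[\dot F]=0$ are two linear relations among these generators. They are proportional only if $F_0=0$ and $n'=1$, and in that case $F$ has no zero. Thus
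\begin{equation}\label{e:dimE}
\dim E\leq\begin{cases}n'-2&\text{if }F_0=0,\\ n'+m-2&\text{if }F_0\neq0.\end{cases}
\end{equation}

Let $\partial$ be a complex linear combination of the partial derivatives with respect to the entries of $(A,B)$. The eigenvalues are simple and the $z_j$ form a basis, so the values $\partial\lambda_j\in\C$ and $\partial b_j\in\C^m$ can be prescribed arbitrarily at the given point. Applying $\partial$ to $F^{(r)}(\tau_k)=0$ gives
$$(\partial F)^{(r)}(\tau_k)+F^{(r+1)}(\tau_k)\,\partial\tau_k=0,\qquad r<\mu_k.$$
Hence $[\partial F]=0$, where
$$\partial F=\partial F_0+\sum_{j\in S}\big(\partial\xi_j\,b_j+\xi_j\,\partial b_j+\xi_j\,\partial\lambda_j\,tb_j\big)e^{\lambda_jt}.$$
The terms in $\partial F_0$ and $\partial\xi_j$ have their classes in $E$. Varying one $b_j$ or one $\lambda_j$ at a time, we obtain
\begin{equation}\label{e:key}
[ve^{\lambda_jt}]\in E,\quad[tb_je^{\lambda_jt}]\in E\qquad\forall j\in S,\ v\in\C^m.
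\end{equation}

\emph{Step 2: the cases $F_0=0$ and $m=1$.} If $F_0=0$, then \eqref{e:key} shows that $E$ is invariant under multiplication by $t$. The same is true if $F_0\neq0$ and $m=1$, because $[tF]=0$ gives
$$F_0[t]=-\sum_{j\in S}\xi_j[tb_je^{\lambda_jt}]\in E.$$
In both cases, \eqref{e:key} implies that $E$ contains $[P(t)e^{\lambda_jt}]$ for $j\in S$ and every vector polynomial $P$. By Hermite interpolation, $E=M$. Now \eqref{e:dimM} and \eqref{e:dimE} give the inequality that was supposed to fail.

\emph{Step 3: case (b) with $F_0\neq0$ and $m\geq2$.} Put $D:=\sum_k\mu_k$. We first drop some vanishing conditions so as to have
\begin{equation}\label{e:reduce}
\Delta\geq n'+m-1\quad\text{and}\quad D+s\leq n'+2.
\end{equation}
The first inequality holds by assumption. A double zero contributes $3$ to $D+s$, and a zero with $\mu_k=1$ contributes $2$. Suppose that the second inequality fails, and write $n'+2=3g+e$ with $g\geq1$ and $e\in\{0,1,2\}$. If $e\leq1$, there are at least $g$ double zeros. Keeping only $g$ of them gives
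$$\Delta=(2m-1)g\geq3g+m-2\geq n'+m-1.$$
If $e=2$, there are at least $g+1$ double zeros. Keep $g$ of them, and one more with $\mu_k=1$. Then $\Delta\geq3g+m-1=n'+m-1$. In both cases \eqref{e:reduce} holds, and Step 1 applies to the reduced list.

We claim that, at some point of $\Theta$, the Taylor data of the scalar functions $1$ and $e^{\lambda_jt}$, $j\in S$, span $\C^D$. Otherwise, on a connected open subset where their rank is constant, there are analytic coefficients $a_{kr}$, one of them equal to $1$, such that the nonzero entire function
$$\psi(z):=\sum_{k=1}^s\sum_{r<\mu_k}a_{kr}z^re^{z(\tau_k-\tau_1)}$$
vanishes at $0$ and at every $\lambda_j$, $j\in S$. The normalization and the identity $\psi(0)=\sum_ka_{k0}=0$ confine $(a_{kr})$ to a fixed affine space of dimension $D-2$. With the differences $\tau_k-\tau_1$, the function $\psi$ is thus described by $D+s-3<n'$ parameters.

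Let $r_j\geq1$ be the least integer for which $\psi^{(r_j)}(\lambda_j)$ is not identically zero as a function of the plant. Choose a plant at which all these values are nonzero. Applying $\partial$ to $\psi^{(r_j-1)}(\lambda_j)=0$ expresses each $\partial\lambda_j$ linearly in the variations of the parameters of $\psi$. This is impossible, since the $n'$ values $\partial\lambda_j$ are arbitrary. The claim follows.

By \eqref{e:key}, $E$ contains $[v]$ and $[ve^{\lambda_jt}]$ for all $v\in\C^m$ and $j\in S$. At the point given by the claim we therefore have $E=M$. This contradicts \eqref{e:dimM}, \eqref{e:dimE} and \eqref{e:reduce}.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{t:main}(i):} Take a plant as in Proposition~\ref{p:zeros} with $A$ invertible. If $\rank\mathcal C_\nu<n$ for some intervals, Lemma~\ref{l:dual} gives $\nu$ double zeros and one further zero. Part (b) yields $(2m-1)\nu+m-1\leq n+m-2$, which contradicts $(2m-1)\nu\geq n$.\hfill$\blacksquare$

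Part (ii) is proved in the appendix. We record two further consequences. The first requires no genericity of $B$, and the second concerns ordinary output sampling.

\begin{cor}\label{c:cor}
(i) For almost every $A$, every controllable pair $(A,B)$ is universally controllable in $n$ steps.

(ii) Let $n,p\geq2$. For almost every $(A,C)\in\R^{n\times n}\times\R^{p\times n}$, the values of $Ce^{At}x_0$ at any $\lceil(n-1)/(p-1)\rceil$ distinct instants determine $x_0$.\hfill$\Box$
\end{cor}

\begin{proof}
Let $A$ have simple nonzero eigenvalues. For a controllable single-input pair $(A,b)$, the functions \eqref{e:F} with $\eta\neq0$ are the nonconstant real-valued combinations of $1$ and the $e^{\lambda_jt}$, whatever $b$ is. Theorem~\ref{t:main}(i), Lemma~\ref{l:dual} and Fubini's theorem thus give (i) for one input. For several inputs, the spectrum being simple, $(A,Bv)$ is controllable for some $v\in\R^m$. Part (ii) is Proposition~\ref{p:zeros}(a) for the pair $(-A^\top,C^\top)$ with all $\mu_k=1$.
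\end{proof}

\section{MRI-LQR with preview of the sampling instants}\label{s:lqr}

Theorem~\ref{t:main} concerns inputs computed from known intervals. We now ask how many of them have to be known in advance.

\subsection{Cost function and policies}

Let $Q$, $R_c$, $R_i$ be positive definite. We use the cost of \cite{DLP},
$$J:=\int_{t_0}^\infty\big(x^\top Qx+u_c^\top R_cu_c\big)dt+\sum_{k=0}^\infty u_{i_k}^\top R_iu_{i_k}.$$
The intervals take arbitrary values in a \emph{range} $[T_1,T_2]$, with $0<T_1\leq T_2<\infty$. A policy is any rule, possibly nonlinear, that computes $(u_{c_k},u_{i_k})$ from $x_0,\dots,x_k$ and the intervals announced so far. For $\ell\geq1$ we consider two patterns.
\begin{itemize}
\item A \emph{frame policy} learns $h_{q\ell},\dots,h_{q\ell+\ell-1}$ at time $t_{q\ell}$, for $q=0,1,\dots$
\item A \emph{sliding policy} knows $h_0,\dots,h_{k+\ell-1}$ at time $t_k$.
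\end{itemize}
Every frame policy is also a sliding policy.

\subsection{Amount of preview needed}

\begin{thm}\label{t:lqr}
Let $n,m,\ell\geq1$.
\begin{enumerate}
\item[(i)] Suppose $(2m-1)\ell\geq n-m$. For almost every plant and every range, there are a linear frame policy and $\gamma>0$ such that $J\leq\gamma|x_0|^2$ and $x(t)=0$ for $t>t_\ell$, for all $x_0$ and all sequences in the range.
\item[(ii)] Suppose $(2m-1)(\ell+1)\leq n-2$, or $m=1$ and $\ell\leq n-2$. There are a range and a nonempty open set of plants, each with an initial state from which every frame policy incurs $J=\infty$ along some sequence in the range.
\item[(iii)] If $m(2\ell+3)\leq n$, the conclusion of (ii) holds for sliding policies.\hfill$\Box$
\end{enumerate}
\end{thm}

For $n>m$, put $\ell_0:=\lceil(n-m)/(2m-1)\rceil$. If $\ell\leq\ell_0-2$, then $(2m-1)(\ell+1)\leq n-m-1$ and (ii) applies. The least frame length that works for almost every plant and every range is therefore $\ell_0$ or $\ell_0-1$. For $m=1$ it is exactly $n-1$.

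\noindent\emph{Proof of Theorem~\ref{t:lqr}(i):} The assumption reads $(2m-1)(\ell+1)>n+m-2$. By Proposition~\ref{p:zeros}(b) and Lemma~\ref{l:dual}, for almost every plant the matrix $[\mathcal C_\ell\ \,B]$ has rank $n$ for all intervals. Its pseudo-inverse is then continuous, hence bounded on $[T_1,T_2]^\ell$. At the start of a frame of duration $H$, with state $\bar x$, compute
$$\begin{bmatrix}\mathbf v\\ w\end{bmatrix}=-[\mathcal C_\ell\ \,B]^\dagger e^{AH}(\1-BB^\dagger)\bar x.$$
Apply $\mathbf v$ during the frame, adding $-B^\dagger\bar x$ to its first impulse. The first frame ends at $x_\ell=-Bw\in\im B$. In the next frame $\mathbf v=0$, and the added impulse cancels the state. All signals are thus bounded by a constant times $|x_0|$ and vanish after $t_\ell\leq t_0+\ell T_2$.\hfill$\blacksquare$

Parts (ii) and (iii) are proved in the appendix.

\subsection{Controller implementation}

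Following \cite{DLP}, replace each impulse by a pulse of the same area and of width $\varepsilon h_k$. The matrix $\mathcal C_\nu$ is jointly continuous in the plant, the intervals and $\varepsilon\in[0,1]$. Fix a range and a plant as in Theorem~\ref{t:main}(i). By compactness, $\mathcal C_\nu$ keeps rank $n$ on $[T_1,T_2]^\nu$ for all small $\varepsilon$ and all nearby plants. The inputs $\mathbf v=-\mathcal C_\nu^\dagger e^{AH}\bar x$ then reach the origin in one frame of length $\nu$. On a given range, controllability in $\nu$ steps therefore holds on an open set of plants of full measure, and does not require ideal impulses.

\section{Examples}\label{s:ex}

\subsection{The second-order plants of \cite{DLP}}

The first example of \cite{DLP} is
$$A=\begin{bmatrix}0&1\\-6&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
Here $F(t)=F_0+ce^{-t/2}\cos(\omega t+\varphi)$ with $\omega=\sqrt{23}/2$ and $c\neq0$. The critical values of $F-F_0$ form a geometric sequence of ratio $-e^{-\pi/(2\omega)}$, so none is attained again later. By Lemma~\ref{l:dual}, a single interval of any length gives controllability. If $A$ is replaced by $-A$, the critical values remain distinct, but each is attained again later. That plant is universally controllable in $\nu=2$ steps and not in one.

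The second example of \cite{DLP} is the harmonic oscillator. There $F(t)=1-\cos t$ has infinitely many double zeros. Hence ``almost every'' cannot be replaced by ``every controllable'' in Theorem~\ref{t:main}.

\subsection{A third-order plant}

Take a controllable single-input plant with eigenvalues $1$ and $1-\varepsilon\pm\mathrm i$, where $\varepsilon>0$ is small. This is the plant used in the appendix for $n=3$ and $\ell=1$. On a suitable range, no nearby plant can be stabilized by a controller that knows only the past and current intervals. By Theorem~\ref{t:lqr}(i), almost all of them can be driven to the origin, on any range, when the intervals are announced two at a time.

\section{Conclusion}\label{s:concl}

For almost every linear plant, MRI control has no pathological sampling sequence, and $\lceil n/(2m-1)\rceil$ is the optimal general bound on the number of steps. A finite preview of the instants then gives a bounded LQR cost on every compact range of intervals. We have not described the exceptional null set explicitly. The exact frame length for several inputs, and the exact length of a sliding preview, also remain to be found.

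\section*{Appendix: Proofs of the lower bounds}

We use two standard facts. First, in a $d$-dimensional differentiation-invariant space of scalar exponential polynomials with real exponents, a nonzero function has at most $d-1$ real zeros, counted with multiplicity \cite[Part V, Problem 75]{PolyaSzego}. Hermite interpolation with $d$ conditions is therefore uniquely solvable in such a space. Second, every finite-dimensional differentiation-invariant space of $\R^m$-valued functions has the form $\{B^\top e^{-A^\top t}\eta\}$, where $-A^\top$ represents differentiation and $B^\top$ evaluation at $0$. Multiplying the space by $e^{-at}$ replaces $A$ by $A+a\1$.

We call double zeros $t_0,\dots,t_{N-1}$ of \eqref{e:F} \emph{transversal} if, with $F_0$ fixed, the map
$$(\eta,t_0,\dots,t_{N-1})\mapsto\big(F(t_k),\dot F(t_k)\big)_{k<N}$$
has a surjective differential there. By the implicit function theorem, such zeros persist under small changes of $(A,B,F_0)$. For $N\geq1$, put
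\begin{align*}
\mathcal R&:=\spn\{1,e^{-t},\dots,e^{-(N-1)t}\},\\
\mathcal G_\varepsilon&:=\mathcal R\oplus\spn\{e^{\varepsilon t}\cos t,\ e^{\varepsilon t}\sin t\}.
\end{align*}

\begin{lem}\label{l:build}
Let $N,m\geq1$ and $d:=(2m-1)N+2$. There is a pair $(A_0,B)$ of order $d$, with $m$ inputs and $\rank[B\ \,A_0B]=2m$, for which the space $\mathcal Y:=\{B^\top e^{-A_0^\top t}\eta\}$ contains $d-2m$ linearly independent functions, each having $N$ transversal double zeros $0=t_0<\dots<t_{N-1}$. These zeros depend on the function. For $m=1$ one can take $\mathcal Y=\mathcal G_\varepsilon$ with any small $\varepsilon>0$, and none of the functions lies in $\mathcal R$.\hfill$\Box$
\end{lem}

\begin{proof}
For $2\leq l\leq m$, let $\rho_l:=N^{2l}$ and $\mathcal H_l:=\spn\{e^{-j\rho_lt}:1\leq j\leq2N\}$. Define
$$\mathcal Y:=\{(g,\ddot g+f_2,\dots,\ddot g+f_m):\ g\in\mathcal G_\varepsilon,\ f_l\in\mathcal H_l\}.$$
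This space is differentiation-invariant and has dimension $d$. The map $y\mapsto(y(0),\dot y(0))$ is onto, which is the rank condition.

Let $\kappa$ be a set of $N-1$ positive integers and $\bar\kappa:=\kappa\cup\{0\}$. Consider $g=r-e^{\varepsilon t}\cos t$ with $r\in\mathcal R$. At $(\varepsilon,r)=(0,1)$, this function has nondegenerate minima of value $0$ at the points $2\pi k$. These minima persist nearby, and their values are $(r-1)(2\pi k)-2\pi k\varepsilon$ to first order. By the implicit function theorem, the values for $k\in\bar\kappa$ all vanish for some
$$r=1+\varepsilon r_\kappa+O(\varepsilon^2),\qquad r_\kappa=\sum_{j=1}^{N-1}\alpha_j(\kappa)(e^{-jt}-1),$$
where $r_\kappa\in\mathcal R$ interpolates the function $t$ at $2\pi\bar\kappa$. Translate $g$ by $O(\varepsilon)$ to put the first of these double zeros at $0$. Choose $f_l$ by Hermite interpolation so that $\ddot g+f_l$ has the same $N$ double zeros. This defines $y_\kappa\in\mathcal Y$. Its double zeros are transversal: variations in $\mathcal R$ adjust the values of $g$, variations of the instants then adjust $\dot g$, and variations of the $f_l$ adjust the other components.

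As $\varepsilon\to0$ we have $\ddot g\to\cos t$, and so
$$f_l\to\prod_{k\in\bar\kappa}\big(1-e^{2\pi k\rho_l}e^{-\rho_lt}\big)^2-1=:\sum_{j=1}^{2N}\beta_{lj}(\kappa)e^{-j\rho_lt}.$$
Consider the following $d-2m$ linear functionals on $\mathcal Y$: the coefficient of $-e^{\varepsilon t}\cos t$ in $g$; the coefficients of $e^{-jt}$ in $g$ divided by $\varepsilon$, for $1\leq j<N$; and the coefficients of $e^{-j\rho_lt}$ in $f_l$, for $1\leq j\leq2N-2$. Their values at $y_\kappa$ tend to $1$, $\alpha_j(\kappa)$ and $\beta_{lj}(\kappa)$. It suffices to show that these limits are linearly independent functions of $\kappa$. We can then select $d-2m$ sets $\kappa$ that give an invertible limit matrix, and take $\varepsilon>0$ small.

This is trivial for $N=1$. For $N\geq2$, take $\kappa=\theta\{1,\dots,N-1\}$ with an integer $\theta\to\infty$. Lagrange's formula in the variable $e^{-t}$ gives $\alpha_j=O(e^{2\pi N^2\theta})$. On the other hand, $|\beta_{lj}|$ has exact order $e^{2\pi\rho_lS_j\theta}$, where $S_j$ is the sum of the $j$ largest terms of $0,0,1,1,\dots,N-1,N-1$. We have $1\leq S_1<\dots<S_{2N-2}<N^2$, so the rates $\rho_lS_j$ are distinct and exceed $N^2$. No $\beta_{lj}$ can therefore occur in a linear relation.

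Finally, take $\kappa=\{1,\dots,N\}\setminus\{k\}$ for $k=1,\dots,N$. The nonzero function $r_\kappa(t)-t$ lies in $\mathcal R\oplus\R t$ and has the $N$ zeros $2\pi\bar\kappa$, so it does not vanish at $2\pi k$. These $N$ functions are thus independent, and so are their coordinate vectors $(1,\alpha_1(\kappa),\dots,\alpha_{N-1}(\kappa))$.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:main}(ii)}

Let $N:=\nu-1$, so that $(2m-1)N+1\leq n$. We may assume $N\geq1$. Take $m$ decoupled controllable single-input blocks. The first has order $N+1$ and its functions \eqref{e:F} form the space $\mathcal G_\varepsilon$. Each of the others has order $2N$ and distinct nonzero real eigenvalues. Complete the order to $n$ with an unactuated invertible block.

Lemma~\ref{l:build} with one input provides $g\in\mathcal G_\varepsilon\setminus\mathcal R$ with $N$ double zeros $t_0,\dots,t_{N-1}$. Its oscillatory part dominates as $t\to\infty$, so it also has a simple zero $t_N>t_{N-1}$. At $F=(g,0,\dots,0)$, the map
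$$(\eta,F_0,t_0,\dots,t_N)\mapsto\big((F(t_k))_{k\leq N},(\dot F(t_k))_{k<N}\big)$$
vanishes and has a surjective differential. For the first component, this follows from transversality in $\mathcal G_\varepsilon$ and from $\dot g(t_N)\neq0$. For the others, it is Hermite interpolation with $2N+1$ conditions. The map therefore has a zero with $\eta\neq0$ and increasing instants for every nearby plant. Lemma~\ref{l:dual} concludes.\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{t:lqr}(ii)}

For $0<s<T_1$ we have
$$x_k=e^{-As}x(t_k+s)-Bu_{i_k}-\int_0^se^{-A\tau}d\tau\,Bu_{c_k}.$$
Averaging over $s$ bounds $|x_k|^2$ by a constant times the cost of step $k$. It is thus enough to prevent $x_k\to0$. It is also enough to treat the least $n$ allowed in each case. Indeed, one may append a block with a disjoint spectrum, and every nearby plant then splits into two nearby blocks after a change of coordinates.

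\emph{A criterion.} Let $A$ be invertible and $\rank[B\ \,AB]=2m$. Suppose we have finitely many functions \eqref{e:F}, with a common $F_0$ and vectors $\eta_r\neq0$, each having $\ell+1$ transversal double zeros. Let $\eta_r^-$ and $\eta_r^+$ be the values of $e^{-A^\top t}\eta_r$ at the first and last of these zeros. They belong to the affine space
$$\mathcal P:=\{\eta:\ B^\top\eta=-F_0,\ (AB)^\top\eta=0\}$$
of dimension $n-2m$. Assume that every $\eta_r^+$ lies in the interior, relative to $\mathcal P$, of the convex hull of all the $\eta_r^-$. These properties persist for nearby plants, and one range contains all the gaps between consecutive zeros.

Put $V(x):=\max_r(\eta_r^-)^\top Ax$ and choose $x_0$ with $V(x_0)>0$. The state $x_{q\ell}$ does not depend on the frame announced at $t_{q\ell}$. We may therefore pick an index $r$ attaining $V(x_{q\ell})$, and announce the gaps of the $r$th function. By \eqref{e:dual}, whatever the inputs,
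$$V(x_{(q+1)\ell})\geq(\eta_r^+)^\top Ax_{(q+1)\ell}=(\eta_r^-)^\top Ax_{q\ell}=V(x_{q\ell}).$$
Hence $x_k\not\to0$. It remains to satisfy the criterion in the two cases.

\emph{The case $n=(2m-1)(\ell+1)+2$.} Apply Lemma~\ref{l:build} with $N=\ell+1$, and call its functions $y_r$. Take $A=A_0+a\1$, $F_0=0$ and the functions $\pm e^{-at}y_r$, whose double zeros are still transversal. The space $\mathcal P$ and the vectors $\eta_r^-$ do not depend on $a$, and these vectors are a basis of $\mathcal P$ together with its negative. The vectors $\eta_r^+$ tend to $0$ as $a\to\infty$. The criterion thus holds for large $a$.

\emph{The case $m=1$, $n=\ell+2$.} Apply Lemma~\ref{l:build} with $N=\ell$ and $0<\varepsilon<1$. Take $A=A_0+\1$, which corresponds to the space $e^{-t}\mathcal G_\varepsilon$, and put $a:=1-\varepsilon$. Let $g$ be one of the $n-2$ functions of the lemma, multiplied by $e^{-t}$, and let $\bar\eta$ be its vector. These vectors $\bar\eta$ form a basis of the direction space of $\mathcal P$.

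By transversality, for small $c\in\R$ there is $g_c\in e^{-t}\mathcal G_\varepsilon$, smooth in $c$ and with $g_0=g$, such that $c+g_c$ has $\ell$ transversal double zeros near those of $g$. As $t\to\infty$,
$$g_c(t)=R(c)e^{-at}\cos(t-\varphi(c))+O(e^{-t}),\qquad R(c)\neq0.$$
The error bound is uniform for small $c$, and also holds after differentiation in $t$ or $c$. For large integers $q$, the function $g_c$ therefore has a nondegenerate critical point $\sigma_q(c)=q\pi+O(1)$. The critical value $\phi_q(c)$ has exact order $e^{-aq\pi}$ and a sign that alternates with $q$. Moreover $\phi_q'(c)=O(e^{-aq\pi})$.

By the contraction principle, $c+\phi_q(c)=0$ has a solution $c_q$. The $c_q$ have exact order $e^{-aq\pi}$ and alternate in sign. The function $F:=1+g_{c_q}/c_q$ has $\ell+1$ double zeros, the last being $\sigma_q(c_q)$.

These zeros are transversal. The conditions at the first $\ell$ of them already have a surjective differential. Varying $c$ along the family preserves those conditions and changes the value of $c+g_c$ at the last zero at the rate $1+\phi_q'(c_q)\neq0$. Moving the last instant changes only the derivative there, to first order. Since $c_q\neq0$ and the equations are homogeneous in $(c,g)$, fixing $F_0=1$ does not reduce the rank.

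For this function, $\eta^+$ stays bounded as $q\to\infty$, because $\|e^{-A^\top t}\|=O(e^{-at})$. In contrast, $\eta^-=(\bar\eta+o(1))/c_q$. Take two consecutive large values of $q$ for each of the $n-2$ functions $g$. The points $\eta^-$ then go to infinity in $\mathcal P$ along both signs of every direction of a basis. Their convex hull eventually contains any given bounded subset of $\mathcal P$ in its interior, and the criterion holds.\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{t:lqr}(iii)}

Let $(A_0,B)$ consist of $m$ chains of integrators with lengths $n_l\geq2\ell+3$ adding up to $n$. Put $A=A_0+a\1$ and $U:=\im[B\ \,AB]$. For intervals in $\{1,2,3\}$, define
$$W_k':=\sum_{j=0}^{\ell-1}e^{-A(t_{k+j}-t_k)}U,\quad W_k:=W_k'+e^{-A(t_{k+\ell}-t_k)}U.$$
These spaces do not depend on $a$.

Identify $\eta$ with $B^\top e^{-A_0^\top t}\eta$, an arbitrary vector of polynomials of degrees less than $n_l$. It is orthogonal to $e^{-As}U$ exactly when it has a double zero at $s$. By Hermite interpolation, the sums above are direct and $\dim W_k=2m(\ell+1)<n$. The squares $(t-s)^2$ for three distinct $s$ span the quadratic polynomials. Hence the orthogonal complements of the three spaces $W_k$ given by $h_{k+\ell-1}\in\{1,2,3\}$ span that of $W_k'$.

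There are finitely many configurations of intervals. So there is $c>0$ such that, for every $v\in\R^n$, one of the three choices gives
$$\dist(v,W_k)\geq2c\,\dist(v,W_k').$$
Choose $a$ so large that $\|e^{-Ah}\|<c/2$ for $h\in\{1,2,3\}$. For all nearby plants this bound persists, and so does the previous one with $c$ in place of $2c$, because the sums remain direct.

By \eqref{e:model}, $Ax_k\in e^{-Ah_k}Ax_{k+1}+U+e^{-Ah_k}U$. Since $W_k=U+e^{-Ah_k}W_{k+1}'$ and $U\subset W'_{k+1}$, it follows that
$$\dist(Ax_k,W_k)\leq\tfrac c2\dist(Ax_{k+1},W_{k+1}').$$
Under a sliding policy, $x_{k+1}$ does not depend on $h_{k+\ell}$. This interval can therefore be chosen so that
$$\dist(Ax_{k+1},W_{k+1})\geq2\dist(Ax_k,W_k).$$
Start with $h_0=\dots=h_{\ell-1}=1$ and $Ax_0\notin W_0$. Then $x_k$ is unbounded, and $J=\infty$ as in the proof of (ii).\hfill$\blacksquare$

\end{document}
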